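\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\D}[1]{{}_{0}^{C}D_{t}^{#1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Global stability of staged SICA epidemic models with non-monotone
incidence rate and memory in the infected classes:\\
the critical total order is two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the SICA model of HIV-AIDS infection with $n$ latent stages and Caputo
derivatives of possibly different orders. The incidence is a usual increasing,
sublinear functional response multiplied by an arbitrary non-increasing
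behavioural factor, so it may fall as steeply as one wishes when prevalence
rises. Let $\Theta$ be the sum of the orders of the latent stages and of the
infectious stage. When the susceptible equation has order one and natural
mortality is scaled consistently with the orders, we prove that the basic
reproduction number is a global threshold for all such incidences if and only if
$\Theta\le2$. This includes the classical SEIR model. When all equations have the
same order $\alpha$, the threshold property holds if $n\alpha\le1$ and fails if
$(n+1)\alpha>2$; in between we prove only local stability of the endemic
equilibrium. In particular, memory can make an unstable endemic equilibrium
globally stable.

\medskip\noindent
\textbf{Keywords:} HIV-AIDS infection; Fractional differential equations;
Non-monotone incidence; Global stability; Bernstein functions.
\end{abstract}

\section{Introduction}

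An HIV infection passes through several stages, and people change their
behaviour according to the number of cases they see. Compartmental models, such
as the SICA model \cite{SilvaTorres}, represent the stages by a network of
infected classes and the change of behaviour by a nonlinear incidence. If the
reaction of the population is strong, the incidence decreases at high prevalence
\cite{XiaoRuan}, and a strong reaction that comes late can produce oscillations
\cite{ChengZou}. It is therefore important to know when the basic reproduction
number $R_0$ still decides the outcome of the epidemic.

For ordinary differential equations (ODE), Korobeinikov \cite{Korobeinikov}
proves global stability of the endemic equilibrium under a condition which says,
in essence, that the incidence is increasing and sublinear in the number of
infectives. Conditions of this kind also give global stability for multistage
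models \cite{GuoLiShuai} and for models with infection age \cite{Bentout}; see
the survey \cite{Survey}. Xiao and Ruan \cite{XiaoRuan} treat a non-monotone
incidence in a model without latency. With a latent class, the geometric method
of Li, Muldowney and van den Driessche \cite{LMvdD} admits a non-monotone
incidence $SG(I)$ provided $|IG'(I)|\le G(I)$, which excludes steep reactions.

Fractional differential equations (FDE) add memory to these models. Boukhouima
et al.\ \cite{Source} propose a Caputo SICA model with incidence $f(S,I)I$ and
study its global stability under Korobeinikov's condition, which they call
$(H_4)$. One of their motivations is that FDE have a larger stability region than
ODE. Their global argument, like those of \cite{Vargas,SidiAmmi}, carries a
convex Lyapunov function of the ODE over to the FDE by an inequality for Caputo
derivatives (see \cite{TuanTrinh}). Such an argument gives the same conclusion
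for every order. It cannot tell how much memory is needed to stabilize, globally,
an epidemic that is unstable without memory.

Here we address this question. We insert $n$ latent stages in the model of
\cite{Source}, and we weaken $(H_4)$ so that $f$ may be multiplied by any
positive non-increasing function of $I$. The decisive quantity is the sum
$\Theta$ of the orders of the latent stages and of the infectious stage. For this
class of incidences, and with mortality scaled as in Section~\ref{sec:model}, we
prove the following when $R_0>1$.
\begin{itemize}
\item If the susceptible equation has order one and $\Theta\le2$, the endemic
equilibrium is globally asymptotically stable.
\item The same is true if all equations have order $\alpha$ and $n\alpha\le1$.
\item If $\Theta>2$, then, whatever the rates and the value of $R_0>1$, the
endemic equilibrium is unstable for some Hill-type incidence.
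\end{itemize}
To our knowledge, the first statement is new even for the classical SEIR model.

The number two has a simple linear explanation: a chain of total order $\Theta$
delays a signal by a phase of up to $\Theta\pi/2$, as in negative feedback loops
\cite{Griffith}. The difficulty is to reach this limit for solutions of any size,
with the depletion of susceptibles taken into account. We factor the whole
infection process into two hidden stages, which need not be compartments of the
model. The main new tool, Lemma~\ref{lem:key}, shows that depletion is
dissipative with respect to the first hidden stage, and the second stage absorbs
the behavioural factor. The use of monotone functions of filtered signals is in
the spirit of Zames and Falb \cite{ZamesFalb}. No fractional invariance principle
is used.

Section~\ref{sec:2} presents the model and its basic properties. Global
stability is proved in Section~\ref{sec:3} and instability in
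Section~\ref{sec:4}. Section~\ref{sec:5} contains applications, and
Section~\ref{sec:6} the conclusions.

\section{Well-posedness of the model}\label{sec:2}

\subsection{Mathematical model}\label{sec:model}

Let $n\ge0$ and $\alpha_0,\dots,\alpha_{n+1}\in(0,1]$. We consider the system
\begin{equation}\label{model}
\begin{cases}
\D{\alpha_0}S=\Lambda-\mu_0S-F,\\[1mm]
\D{\alpha_j}L_j=\gamma_{j-1}L_{j-1}-(\gamma_j+\mu_j)L_j,\qquad 1\le j\le n,\\[1mm]
\D{\alpha_{n+1}}I=\gamma_nL_n-(\rho+\phi+\mu_{n+1})I+\sigma A+\omega C,\\[1mm]
\D{\alpha_{n+1}}C=\phi I-(\omega+\mu_{n+1})C,\\[1mm]
\D{\alpha_{n+1}}A=\rho I-(\sigma+d+\mu_{n+1})A,
\end{cases}
\end{equation}
where $F=f(S,I)I$ and $\gamma_0L_0$ stands for $F$. The operator $\D{a}$ is the
Caputo derivative, which is the ordinary derivative if $a=1$. Solutions are
continuous solutions of the corresponding integral equations.

The classes are the susceptible individuals $S$, the latent individuals $L_j$,
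the infectious individuals $I$, those under treatment $C$, and those with AIDS
$A$. We assume $\Lambda,\mu,\gamma_j>0$ and $\rho,\phi,\sigma,\omega,d\ge0$. The
natural mortality $\mu$ enters each equation with the dimension of its derivative,
as in \cite{Diethelm13}:
\[
\mu_j=\mu^{\alpha_j},\qquad 0\le j\le n+1.
\]
For equal orders this is only a change of notation, and $n=0$ gives the model of
\cite{Source}. For $n=1$ and $\phi=\sigma=d=0$ we get the SEIR model. The
\emph{total order} is
\[
\Theta=\alpha_1+\dots+\alpha_{n+1}.
\]
Throughout the paper $f$ is of class $C^1$ on $[0,\infty)^2$ and satisfies the
three basic hypotheses of \cite{Source}:
\[
(H_1)\ \ f(0,I)=0,\qquad
(H_2)\ \ \frac{\partial f}{\partial S}>0\ \text{ for }S>0,\qquad
(H_3)\ \ \frac{\partial f}{\partial I}\le0 .
\]
We denote by $\Omega$ the set of non-negative initial data with
$I(0)+\sum_jL_j(0)>0$.

\subsection{Preliminary results}

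We write $(\nu*p)(t)=\int_{[0,\infty)}p(t-r)\,\nu(dr)$, where functions given on
$[0,\infty)$ are extended by zero. A hat denotes the Laplace transform. For $c>0$
and continuous $p$, the solution of $\D{a}X=p-cX$ is
\begin{equation}\label{voc}
X(t)=X(0)E_a(-ct^a)+(\kappa_{a,c}*p)(t),\qquad
\hat\kappa_{a,c}(s)=\frac1{s^a+c}.
\end{equation}
Here $\kappa_{a,c}$ is positive, decreasing and integrable, and the
Mittag-Leffler function $E_a(-ct^a)$ decreases from $1$ to $0$
\cite{DiethelmBook}.

Apply \eqref{voc} to each equation and eliminate $C$ and $A$. The resulting
renewal equation for $I$ has a non-negative kernel of mass
\[
\frac1{\rho+\phi+\mu_{n+1}}\Big(\frac{\sigma\rho}{\sigma+d+\mu_{n+1}}
+\frac{\omega\phi}{\omega+\mu_{n+1}}\Big)<1,
\]
so it is solved by a Neumann series. With $S_f=\Lambda/\mu_0$ and
$K_0=\kappa_{\alpha_0,\mu_0}$, we obtain
\begin{equation}\label{volt}
S=S_f-K_0*F+h_0,\qquad I=K*F+h_1 .
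\end{equation}
The kernel $K$ is positive and integrable, and
\begin{equation}\label{Khat}
\begin{gathered}
\hat K(s)=\frac1{\Phi(s^{\alpha_{n+1}}+\mu_{n+1})}
\prod_{j=1}^n\frac{\gamma_j}{s^{\alpha_j}+\mu_j+\gamma_j},\\
\Phi(\zeta)=\zeta+\frac{\phi\,\zeta}{\zeta+\omega}
+\frac{\rho\,(\zeta+d)}{\zeta+\sigma+d}.
\end{gathered}
\end{equation}
We have $h_0=(S(0)-S_f)E_{\alpha_0}(-\mu_0t^{\alpha_0})$. The function $h_1$ is
continuous, tends to zero and is linear in the infected initial data. It is
non-negative for non-negative data, and positive on $(0,\infty)$ for data in
$\Omega$. The other infected classes have representations of the same form, with
non-negative integrable kernels. Hence bounds, convergence and stability for
$(S,I)$ carry over to all classes. The basic reproduction number is
\[
R_0=f(S_f,0)\,\hat K(0).
\]

\begin{thm}\label{thm:wp}
For non-negative initial data, system \eqref{model} has a unique non-negative
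solution on $[0,\infty)$. Solutions are bounded, uniformly for bounded sets of
initial data, and $\liminf_{t\to\infty}S(t)>0$.
\end{thm}

\begin{proof}
In the formula for $F$, replace $S$ and $I$ by their projections on $[0,N]$. The
new function $F$ is globally Lipschitz, and $0\le F\le cS$ for $S\ge0$ and some
$c>0$. Write the first equation as
\begin{equation}\label{Sshift}
\D{\alpha_0}S=(\Lambda+cS-F)-(\mu_0+c)S .
\end{equation}
The Picard iteration based on \eqref{voc} converges on every bounded interval and
preserves non-negativity. So the truncated system has a unique global solution,
which is non-negative.

Let $\bar S=\max\{S(0),S_f\}$. By \eqref{volt}, $S\le\bar S$ and
$K_0*F\le\bar S$. Thus $F\le f(\bar S,0)I$, and the integral of $F$ over any
interval of length one is at most $\bar S/K_0(1)$. Split $K=K'+K''$, with $K'$
continuous of compact support and $\|K''\|_{L^1}\le1/(2f(\bar S,0))$. Then
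$K'*F$ is bounded, and
\[
\sup_{[0,T]}I\le\tfrac12\sup_{[0,T]}I+\text{const},
\]
with a constant independent of $T$ and $N$, and uniform for bounded sets of data.
For large $N$ the truncation is therefore inactive. Uniqueness follows from the
local Lipschitz property. Finally, \eqref{Sshift} and \eqref{voc} give
$\liminf S\ge\Lambda/(\mu_0+c)$.
\end{proof}

An \emph{entire solution} is a bounded, continuous, non-negative pair $(S,I)$,
defined on $\mathbb R$, with
\begin{equation}\label{entire}
S=S_f-K_0*F,\qquad I=K*F .
\end{equation}
Convolution with an integrable kernel maps bounded sets of functions to uniformly
equicontinuous sets. The Arzel\`a--Ascoli theorem and dominated convergence thus
give the following standard fact.

\begin{lem}\label{lem:limit}
Let $(S_i,I_i)$ be solutions with bounded initial data, and let $t_i\to\infty$.
A subsequence of $(S_i,I_i)(t_i+\cdot)$ converges locally uniformly to an entire
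solution. The same holds for any sequence of translates of an entire solution.
\end{lem}

System \eqref{model} always has the disease-free equilibrium
$E_f=(S_f,0,\dots,0)$.

\begin{thm}\label{thm:pers}
There is another equilibrium $E^*$ if and only if $R_0>1$. In that case $E^*$ is
unique, and every solution with data in $\Omega$ satisfies
$\liminf_{t\to\infty}I(t)>0$.
\end{thm}

\begin{proof}
An equilibrium with $I^*>0$ corresponds to a root of
\[
\hat K(0)\,f\Big(S_f-\frac{I^*}{\mu_0\hat K(0)},\,I^*\Big)=1 .
\]
By $(H_1)$--$(H_3)$, the left side decreases strictly from $R_0$ to $0$. This
proves the assertions on $E^*$.

Let $R_0>1$ and suppose that $\liminf I=0$. Since $I>0$ on $(0,\infty)$, there
are $t_i\to\infty$ with $I(t_i)=\min_{[1,t_i]}I\to0$. A limit of the translates
is an entire solution with $I(0)=0$. As $K>0$, this limit has $F=0$, and hence
$(S,I)=(S_f,0)$, on $(-\infty,0]$. Choose $T$ with $f(S_f,0)\int_0^TK>1$. For
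large $i$,
\[
I(t_i)\ge I(t_i)\int_0^TK(r)f\big(S(t_i-r),I(t_i-r)\big)\,dr>I(t_i),
\]
which is impossible.
\end{proof}

\section{Global stability}\label{sec:3}

We begin with the disease-free equilibrium, for which the orders play no role.

\begin{thm}\label{thm:dfe}
If $R_0\le1$, then $E_f$ is globally asymptotically stable.
\end{thm}

\begin{proof}
Suppose that an entire solution has $\bar I=\sup I>0$. By Lemma~\ref{lem:limit}
we may assume $I(0)=\bar I$. Whenever $I(t)>0$, equations \eqref{entire} give
$S(t)<S_f$. Hence $F<f(S_f,0)\bar I$ everywhere, and
$\bar I=(K*F)(0)<R_0\bar I$, a contradiction. So $(S_f,0)$ is the only entire
solution. By Lemma~\ref{lem:limit}, solutions tend to $E_f$ uniformly for bounded
sets of data. Together with continuous dependence on bounded time intervals, this
also gives Lyapunov stability.
\end{proof}

In the rest of this section $R_0>1$. We replace hypothesis $(H_4)$ of
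\cite{Source} by the following one.

\medskip\noindent
$(H_4^*)$ \emph{There is a continuous non-increasing function
$g:(0,\infty)\to(0,\infty)$, with $g(1)=1$, such that}
\[
\theta=\frac{f(S,I)}{f(S,I^*)\,g(I/I^*)}\quad\text{\emph{satisfies}}\quad
(1-\theta)\Big(\frac1\theta-\frac I{I^*}\Big)\le0\quad\text{\emph{for all }}S,I>0 .
\]

The inequality says that $\theta$ lies between $1$ and $I^*/I$. The choice
$g\equiv1$ gives $(H_4)$. Hypothesis $(H_4^*)$ holds for every product
\begin{equation}\label{product}
f(S,I)=f_0(S,I)\,\psi(I),
\end{equation}
where $f_0$ satisfies $(H_1)$--$(H_3)$, $If_0(S,I)$ is non-decreasing in $I$, and
$\psi$ is \emph{any} positive non-increasing $C^1$ function. It suffices to take
$g(y)=\psi(yI^*)/\psi(I^*)$. The bilinear, saturated, Beddington--DeAngelis and
Crowley--Martin responses are all admissible as $f_0$.

Let $F^*=f(S^*,I^*)I^*$. We use the normalized variables and kernels
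\[
u=\frac F{F^*},\qquad x=\frac{\mu_0(S_f-S)}{F^*},\qquad y=\frac I{I^*},\qquad
l=\mu_0K_0,\qquad k=\frac K{\hat K(0)} .
\]
The kernels $l$ and $k$ are probability densities, and $E^*$ corresponds to
$x=y=u=1$. By \eqref{Khat}, $1/\hat k=P_1\cdots P_{n+1}$, where $P_j$ is the
factor of order $\alpha_j$, normalized by $P_j(0)=1$. If $\Im\zeta>0$, the
number $\zeta+\gamma_j$ and each nonzero term of $\Phi(\zeta)$ have argument in
$[0,\arg\zeta]$. Therefore
\begin{equation}\label{phase}
0\le\arg P_j(s)\le\arg(s^{\alpha_j}+\mu^{\alpha_j})\le\alpha_j\arg s
\qquad(\Im s>0).
\end{equation}

\subsection{Behaviour near the endemic equilibrium}

Put $z=(x-1,y-1)$ and $\mathbf k=(l,k)$. Subtracting the equilibrium equations
from \eqref{model}, we get
\begin{equation}\label{dev}
z=\mathbf k*(u-1)+h,\qquad u-1=\mathbf c\cdot z+N(z),\qquad N(z)=o(|z|).
\end{equation}
Here $h$ tends to zero and is linear in the initial deviation from $E^*$, and
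\[
\mathbf c=(-a,1-b),\qquad
a=\frac{I^*}{\mu_0}\frac{\partial f}{\partial S}(S^*,I^*)>0,\qquad
b=-\frac{I^*}{f(S^*,I^*)}\frac{\partial f}{\partial I}(S^*,I^*)\ge0 .
\]
Solving the linear part gives
\begin{equation}\label{res}
z=h+\mathbf r*\big(\mathbf c\cdot h+N(z)\big),\qquad
\hat{\mathbf r}=\frac{\hat{\mathbf k}}{\Delta},\qquad
\Delta=1+a\hat l+(b-1)\hat k .
\end{equation}
By the Paley--Wiener theorem \cite[Chapter~2]{GLS}, if $\lambda\ge0$ and $\Delta$
has no zero in $\Re s\ge\lambda$, then $e^{-\lambda t}\mathbf r(t)$ is integrable.

\begin{thm}\label{thm:loc}
If $\Theta\le2$, then $E^*$ is locally asymptotically stable. Moreover, a
solution tends to $E^*$ as soon as $(S,I)(t_i+\cdot)\to(S^*,I^*)$ locally
uniformly for some sequence $t_i\to\infty$. Hypothesis $(H_4^*)$ is not needed.
\end{thm}

\begin{proof}
Let $\Re s\ge0$ and, by symmetry, $\Im s\ge0$. Then $\Re\hat l>0$ and
$\Im\hat l\le0$. If $b\le1$, we have $|(b-1)\hat k|\le1<|1+a\hat l|$. If $b>1$,
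we use \eqref{phase} and $\arg(s^{\alpha_j}+\mu_j)<\alpha_j\pi/2$. They show that
both $1+a\hat l$ and $(b-1)\hat k$ have argument in $(-\pi,0]$, so their sum is
not zero. In both cases $\Delta(s)\ne0$, and hence $\mathbf r$ is integrable.

Choose $\delta>0$ such that $\|\mathbf r\|_{L^1}|N(z)|\le|z|/2$ for
$|z|\le\delta$. If $\sup|h|$ is small, \eqref{res} and a continuity argument give
$\sup|z|\le\text{const}\cdot\sup|h|<\delta$. If also $h\to0$, then
$\limsup|z|\le\frac12\limsup|z|$, so $z\to0$. This proves local asymptotic
stability.

For the second assertion, note that $z(t_i+t)$, $t\ge0$, solves \eqref{dev} with
the forcing
\[
h_i(t)=h(t_i+t)+\int_0^{t_i}\mathbf k(t+r)\big(u(t_i-r)-1\big)\,dr .
\]
Each $h_i$ tends to zero at infinity. Split the integral at a large $T$. On
$[0,T]$ the factor $u-1$ is small for large $i$, and beyond $T$ the kernel has
small mass. Hence $\sup|h_i|\to0$, and the previous paragraph applies.
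\end{proof}

\subsection{Two hidden stages}

We recall some facts from \cite[Chapters~3, 6 and 7]{SSV}. A \emph{Bernstein
function} is a non-negative function on $(0,\infty)$ with completely monotone
derivative. It grows at most linearly. If $B$ is a Bernstein function with
$B(0)=0$, then $1/(1+\tau B)$, $\tau>0$, is the Laplace transform of a
probability measure $m^B_\tau$ on $[0,\infty)$. These measures tend weakly to
$\delta_0$ as $\tau\to0$. For instance, $l=m^B_{1/\mu_0}$ with
$B(s)=s^{\alpha_0}$.

For a function $P$ that is positive on $(0,\infty)$, with $P(0+)=1$, the
following properties are equivalent. They define the \emph{complete} Bernstein
functions, which are Bernstein functions.
\begin{enumerate}
\item[(B1)] $P$ is holomorphic off $(-\infty,0]$, and $\Im P(s)\ge0$ for $\Im s>0$.
\item[(B2)] $\log P(s)=\int_0^\infty\big(\frac1\lambda-\frac1{s+\lambda}\big)
\eta(\lambda)\,d\lambda$ with $0\le\eta\le1$. In this case
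$\pi\eta(\lambda)=\arg P(-\lambda+i0)$ almost everywhere.
\item[(B3)] $1/P(s)=c+\int_{(0,\infty)}\nu(d\lambda)/(s+\lambda)$ with $c\ge0$ and
$\nu$ a non-negative measure.
\end{enumerate}

\begin{lem}\label{lem:split}
Assume one of the following conditions:
\begin{enumerate}
\item[\rm(a)] $\alpha_0=1$ and $\Theta\le2$;
\item[\rm(b)] $\alpha_0=\alpha_j$ for some $j\in\{1,\dots,n\}$, and $\Theta\le1+\alpha_0$;
\item[\rm(c)] $\Theta\le1$.
\end{enumerate}
Then $k=k_1*k_2$, where $k_1$ and $k_2$ are probability measures, $1/\hat k_1$
and $1/\hat k_2$ are complete Bernstein functions, and $k_1$ has one of three
types:
\begin{enumerate}
\item[\rm(I)] $k_1=\delta_0$;
\item[\rm(II)] $l=m^B_{\tau_0}$ and $k_1=m^B_{\tau_1}$ for the same $B$, with
$0<\tau_1<\tau_0$;
\item[\rm(III)] $l(t)=\mu e^{-\mu t}$ and
$k_1(t)=\int_{[\mu,\infty)}e^{-\lambda t}\nu(d\lambda)$ with $\nu\ge0$.
\end{enumerate}
\end{lem}

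\begin{proof}
By \eqref{phase} and (B1), a product of factors $P_j$ whose orders add up to at
most one is a complete Bernstein function. Thus (c) gives type (I). Under (b),
take $1/\hat k_1=P_j=1+s^{\alpha_0}/(\mu_0+\gamma_j)$, which is of type (II).

It remains to treat (a) with $\Theta>1$. Let $\eta_j$ correspond to $P_j$ in
(B2), and put $\eta=\sum_j\eta_j$. By \eqref{phase}, $\eta\le\Theta\le2$. For
$|s|\le\mu$ and $\Im s>0$ we have
$\arg(s^{\alpha_j}+\mu^{\alpha_j})\le\frac12\alpha_j\arg s$. Hence
$\eta\le\Theta/2\le1$ on $(0,\mu)$. Define $1/\hat k_1$ and $1/\hat k_2$ by (B2),
with the densities
\[
(\eta-1)_+\qquad\text{and}\qquad\min\{\eta,1\},
\]
respectively. Both are complete Bernstein functions, and
$\hat k_1\hat k_2=\hat k$. The first density vanishes on $(0,\mu)$, so $\hat k_1$
extends holomorphically across $(-\mu,0]$ and is real there. By Stieltjes
inversion, its measure $\nu$ in (B3) is carried by $[\mu,\infty)$. Finally,
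$1/\hat k$ grows like $s^\Theta$, while $1/\hat k_2$ grows at most linearly.
Hence $\hat k_1(\infty)=0$, that is, $c=0$ in (B3). This is type (III).
\end{proof}

\subsection{Inequalities for time averages}

Fix a free ultrafilter on $\mathbb N$. For a bounded Borel function $p$ on
$\mathbb R$, let $\av p$ be the limit of $T^{-1}\int_0^Tp\,dt$,
$T\in\mathbb N$, along this ultrafilter. This mean is linear, positive and
translation invariant. It vanishes on derivatives of bounded Lipschitz functions.
If $\nu$ is a probability measure on $[0,\infty)$, Fubini's theorem and dominated
convergence give
\begin{equation}\label{adj}
\av{p\,(\nu*q)}=\av{q\int p(\cdot+r)\,\nu(dr)},\qquad\text{and so}\qquad
\av{\nu*q}=\av q .
\end{equation}

The next lemma is an averaged form of the convexity inequality for Caputo
derivatives \cite{Vargas,TuanTrinh}.

\begin{lem}\label{lem:convex}
Let $z_i=m^B_{\tau_i}*u_i$ for finitely many bounded Borel functions $u_i$. Let
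$V$ be convex on an open convex set containing the closure of the range of
$z=(z_i)$. Let $p(t)\in\partial V(z(t))$ be a bounded Borel choice of
subgradients. If $p$ is uniformly continuous, or if all the $u_i$ are, then
\[
\av{p\cdot q}\ge0,\qquad\text{where }q_i=\frac{u_i-z_i}{\tau_i}.
\]
\end{lem}

\begin{proof}
Comparing Laplace transforms of the kernels gives the resolvent identity
\begin{equation}\label{resid}
z-m^B_\varepsilon*z=\varepsilon\,m^B_\varepsilon*q .
\end{equation}
By convexity, $p(t)\cdot(z(t)-z(t-r))\ge V(z(t))-V(z(t-r))$. Integrate against
$m^B_\varepsilon(dr)$ and take the mean. By \eqref{adj} the right side has mean
zero, so $\av{p\cdot(m^B_\varepsilon*q)}\ge0$. If the $u_i$ are uniformly
continuous, then $m^B_\varepsilon*q\to q$ uniformly as $\varepsilon\to0$. If $p$
is uniformly continuous, first move the convolution onto $p$ by \eqref{adj}.
\end{proof}

We now come to the main estimate. It compares the depletion $x$ of susceptibles
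with the first hidden stage $v$, and it does not involve $f$.

\begin{lem}\label{lem:key}
Let $k_1$ be as in Lemma~\ref{lem:split}. Let $u$ be bounded and uniformly
continuous on $\mathbb R$, with $\inf u>0$. Put $x=l*u$ and $v=k_1*u$. Then, for
every $c>0$,
\begin{equation}\label{key}
\av{\one_{\{x>c\}}\,u\Big(1-\frac cv\Big)}\ge\big(\av u-c\big)_+ .
\end{equation}
\end{lem}

\begin{proof}
Replacing $u$ by $u/c$, we may assume $c=1$. Put $U=\{x>1\}$ and
$J=\av{\one_Uu(1-1/v)}$. Since $\av x=\av u$, we have
$\av{(x-1)_+}\ge(\av u-1)_+$.

\emph{Type} (I). Here $v=u$. Lemma~\ref{lem:convex} with $V(x)=(x-1)_+$ gives
$\av{\one_U(u-x)}\ge0$. Hence $J=\av{\one_U(u-1)}\ge\av{(x-1)_+}$.

\emph{Type} (II). We apply Lemma~\ref{lem:convex} twice, with $z=(x,v)$ and
$q=\big((u-x)/\tau_0,(u-v)/\tau_1\big)$.

First let $\vartheta=\tau_1/(\tau_0-\tau_1)$ and $Z=x(x/v)^\vartheta$. The
function $Z$ is convex on $(0,\infty)^2$, and so is
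$V=(\tau_0-\tau_1)(Z-1)_+$. With $p=\one_{\{Z>1\}}Z\,(\tau_0/x,-\tau_1/v)$,
\[
p\cdot q=\one_{\{Z>1\}}\Big(\frac xv\Big)^\vartheta u\Big(1-\frac xv\Big)
\le\one_{\{Z>1\}}\,u\Big(1-\frac xv\Big)
\le\one_U\,u\Big(1-\frac1v\Big).
\]
The last inequality is clear if $Z>1$ and $x>1$, or if $Z\le1$ and $x\le1$. If
$Z>1$ and $x\le1$, then $x>v$, so its left side is negative. If $Z\le1$ and
$x>1$, then $v>x>1$, so its right side is positive. Hence $J\ge0$.

Next let $V=\max\{-\tau_0\ln x,-\tau_1\ln v\}$. We can choose $p$ so that
\[
p\cdot q=1-\frac uv\ \text{ where }v^{\tau_1}\le x^{\tau_0},\qquad
p\cdot q=1-\frac ux\ \text{ elsewhere}.
\]
If $x\le1$, the denominator that occurs is at most $1$. If $x>1$, it is at most
$v$, because in the second region $v>x^{\tau_0/\tau_1}>x$. Thus
$p\cdot q\le1-\one_Uu/v-\one_{U^c}u$. Taking means, we get
\[
J=\av u-\av{\one_{U^c}u}-\av{\one_Uu/v}\ge\av u-1 .
\]

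\emph{Type} (III). Now $x+x'/\mu=u$. Define
\[
\tilde x=\max\{x,1\},\qquad\tilde u=\one_Uu+\one_{U^c},\qquad
\tilde v=k_1*\tilde u .
\]
Then $\tilde u=\tilde x+\tilde x'/\mu$ almost everywhere. Since $k_1$ has a
density, $\tilde v$ is uniformly continuous, and $\inf\tilde v>0$.

Let $\chi\ge0$ be bounded and Lipschitz, with $\chi(t)=0$ at some time $t$. For
$\lambda\ge\mu$, integration by parts gives
\[
\int_0^\infty e^{-\lambda r}(\mu\chi+\chi')(t-r)\,dr
=-(\lambda-\mu)\int_0^\infty e^{-\lambda r}\chi(t-r)\,dr\le0 .
\]
Integrating against $\nu$, we find $\big(k_1*(\chi+\chi'/\mu)\big)(t)\le0$. The
choices $\chi=\tilde x-x$ and $\chi=\tilde x-1$ yield
\[
\tilde v\le v\ \text{ on }U,\qquad\tilde v\le1\ \text{ on }U^c .
\]
Lemma~\ref{lem:convex}, with $B=1/\hat k_1-1$ and $V=-\ln$, gives
$\av{\tilde u/\tilde v}\le1$. Therefore $\av{\one_Uu/v}+\av{\one_{U^c}}\le1$,
that is, $\av{\one_Uu/v}\le\av{\one_U}$. Also $\av{\tilde u}=\av{\tilde x}$,
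which means $\av{\one_Uu}=\av{\one_Ux}$. Subtracting, we get
$J\ge\av{(x-1)_+}$.
\end{proof}

\subsection{The endemic equilibrium}

\begin{thm}\label{thm:main}
Assume $R_0>1$, $(H_4^*)$, and one of the conditions {\rm(a)}, {\rm(b)}, {\rm(c)}
of Lemma~\ref{lem:split}. Then $E^*$ is globally asymptotically stable in
$\Omega$.
\end{thm}

\begin{proof}
In all three cases $\Theta\le2$, so $E^*$ is locally asymptotically stable. Take
a solution with data in $\Omega$, and pass to an entire solution by
Lemma~\ref{lem:limit}. By Theorems~\ref{thm:wp} and~\ref{thm:pers}, its
components $S$, $I$ and $F$ are bounded away from zero. They are also uniformly
continuous. In normalized variables,
\[
x=l*u,\qquad v=k_1*u,\qquad y=k_2*v,\qquad\av u=\av y .
\]
Define
\[
w(x)=\frac{f(S^*,I^*)}{f(S_f-F^*x/\mu_0,\,I^*)},\qquad
Q(x)=\int_1^x\Big(1-\frac1c\Big)\,dw(c),\qquad 0<x<\frac\Lambda{F^*}.
\]
By $(H_2)$, $w$ is continuous, positive and strictly increasing, with $w(1)=1$.
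Hence $Q$ is continuous and $Q(x)>0$ for $x\ne1$. With $g=g(y)$ and $\theta$ as
in $(H_4^*)$, the incidence law becomes
\begin{equation}\label{law}
w(x)\,u=g\,\theta\,y .
\end{equation}

\emph{The first hidden stage.} For every $c>0$,
\[
u\Big(1-\frac1v\Big)=\frac1c\,u\Big(1-\frac cv\Big)+\Big(1-\frac1c\Big)u .
\]
Lemma~\ref{lem:key} therefore gives
\[
\av{\one_{\{x>c\}}u\Big(1-\frac1v\Big)}\ge
\begin{cases}
(1-1/c)\av{\one_{\{x>c\}}u},&c\ge1,\\[1mm]
\av u-1+(1/c-1)\av{\one_{\{x\le c\}}u},&c<1 .
\end{cases}
\]
Choose $0<c_0<1<c_1<\Lambda/F^*$ with $c_0<x(t)<c_1$ for all $t$. Then
\[
w(x)=w(c_0)\one_{\{x>c_0\}}+\int_{c_0}^{c_1}\one_{\{x>c\}}\,dw(c),
\]
and the levels $c<1$ carry total weight $w(1)=1$. We add the inequalities above
with these weights. This is legitimate because the Riemann--Stieltjes sums
converge uniformly in $x$. We obtain
\begin{equation}\label{first}
\av{w(x)\,u\Big(1-\frac1v\Big)}\ge\av u-1+\av{u\,Q(x)} .
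\end{equation}

\emph{The second hidden stage.} The function $-g(y)/y$ is increasing, so it is
the derivative of a convex function. Lemma~\ref{lem:convex}, with
$B=1/\hat k_2-1$, gives
\begin{equation}\label{second}
\av{g\Big(1-\frac vy\Big)}\ge0 .
\end{equation}

\emph{Combining the two stages.} Add \eqref{first} and \eqref{second}, and use
\eqref{law} and $\av u=\av y$. We get $\av{uQ(x)}\le\av W$, where
\begin{align*}
W&=g\theta y\Big(1-\frac1v\Big)+g\Big(1-\frac vy\Big)-(y-1)\\
&=(g-1)(y-1)+g\Big(3-\frac{\theta y}v-\frac vy-\frac1\theta\Big)
+g\,(1-\theta)\Big(\frac1\theta-y\Big).
\end{align*}
The first term is non-positive because $g$ is non-increasing and $g(1)=1$. The
second is non-positive by the inequality between the arithmetic and geometric
means, and the third by $(H_4^*)$. Hence $\av{uQ(x)}=0$. Since $\inf u>0$ and
$|x-1|\le\varepsilon+C_\varepsilon Q(x)$ on $[c_0,c_1]$ for each
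$\varepsilon>0$, it follows that $\av{|x-1|}=0$.

\emph{Convergence.} By \eqref{adj}, the function
$t\mapsto\int_{t-T}^{t}|x-1|$ has mean zero for every $T$. So there are
arbitrarily long intervals on which the integral of $|x-1|$ is arbitrarily small.
Translating to their midpoints, we obtain an entire solution with $x\equiv1$. For
this solution, \eqref{resid} with $B=s^{\alpha_0}$ gives
$m^B_\varepsilon*(u-1)=0$ for all $\varepsilon$. Hence $u\equiv1$ and
$y\equiv1$. By a diagonal argument, $(S^*,I^*)$ is a locally uniform limit of
translates of the original solution, along times tending to infinity. The second
part of Theorem~\ref{thm:loc} shows that this solution tends to $E^*$.
\end{proof}

\section{Instability above the critical order}\label{sec:4}

We now show that the bound $\Theta\le2$ cannot be raised, for any choice of the
rates.

\begin{thm}\label{thm:unst}
Let $\Theta>2$. Fix $\alpha_0$, all the rates and a number $R>1$. There are
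$\beta,q,I^*>0$ such that, for every sufficiently large integer $p$, the function
\[
f(S,I)=\frac{\beta S}{1+q\,(I/I^*)^p}
\]
satisfies $(H_1)$--$(H_3)$ and $(H_4^*)$, gives $R_0=R$, and makes $E^*$
unstable.
\end{thm}

\begin{proof}
Take
\[
\beta=\frac R{S_f\hat K(0)},\quad q=\sqrt R-1,\quad S^*=\frac{S_f}{\sqrt R},\quad
I^*=\mu_0\hat K(0)(S_f-S^*).
\]
Then $f$ has the form \eqref{product}, $R_0=R$, and $(S^*,I^*)$ is the endemic
equilibrium for every $p$. Moreover $a=q$ and $b=pq/(1+q)$.

As $|s|\to\infty$ in $\Re s>0$, we have $\hat l(s)\to0$ and
$s^\Theta\hat k(s)\to C_0$ for some $C_0>0$. Put
$s=(C_0(b-1))^{1/\Theta}\zeta$. As $p\to\infty$, $\Delta(s)$ tends to
$1+\zeta^{-\Theta}$ locally uniformly in $\Re\zeta>0$. The limit vanishes at
$e^{i\pi/\Theta}$, which has positive real part because $\Theta>2$. By Hurwitz's
theorem, $\Delta$ has a zero with positive real part for all large $p$. Fix such
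a $p$. Since $\Delta\to1$ at infinity, the zeros have a largest real part
$\lambda_0>0$.

We pass to nonlinear instability by the usual bootstrap; see \cite{Cong} for
systems with a single order. Perturb only $S(0)$, so that $x(0)=1+\varepsilon$.
Then \eqref{res} reads
\[
z=\varepsilon z^0+\mathbf r*N(z),
\]
where $z^0$ is continuous and independent of $\varepsilon$. The second component
of $z^0$ has Laplace transform
\[
-\frac{a\,\hat k(s)}{\Delta(s)}\cdot\frac{s^{\alpha_0-1}}{s^{\alpha_0}+\mu_0},
\]
which has a pole on $\Re s=\lambda_0$. Fix $\lambda\in(\lambda_0/2,\lambda_0)$.
The function $e^{-\lambda t}|z^0(t)|$ is then unbounded. Hence there are
$t_i\to\infty$ with $|z^0(t_i)|\to\infty$ and
\[
|z^0(t)|\le|z^0(t_i)|\,e^{-\lambda(t_i-t)}\qquad(0\le t\le t_i).
\]
Because $2\lambda>\lambda_0$, the number
$M=\int_0^\infty e^{-2\lambda t}|\mathbf r(t)|\,dt$ is finite. Choose $C_1$ and
$\delta>0$ such that $|N(z)|\le C_1|z|^2$ for $|z|\le2\delta$, and
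$8C_1M\delta\le1$. Take $\varepsilon=\delta/|z^0(t_i)|$. As long as $t\le t_i$
and the bound $|z|\le2\delta e^{-\lambda(t_i-\cdot)}$ holds on $[0,t]$, we have
\[
|z(t)-\varepsilon z^0(t)|\le4C_1M\delta^2e^{-2\lambda(t_i-t)}
\le\tfrac12\,\delta\,e^{-\lambda(t_i-t)} .
\]
By continuity the bound holds up to $t_i$, and $|z(t_i)|\ge\delta/2$. Since
$\varepsilon\to0$ while $\delta$ is fixed, $E^*$ is unstable.
\end{proof}

\section{Applications}\label{sec:5}

Fix the rates and the orders. We say that the model has the \emph{threshold
property} if the following holds for every $f$ satisfying $(H_1)$--$(H_3)$: $E_f$
is globally asymptotically stable when $R_0\le1$, and $E^*$ is globally
asymptotically stable in $\Omega$ when $R_0>1$ and $(H_4^*)$ holds.
Theorems~\ref{thm:dfe}, \ref{thm:main} and~\ref{thm:unst} give the next two
corollaries.

\begin{cor}\label{cor:sharp}
If $\alpha_0=1$, system \eqref{model} has the threshold property if and only if
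$\Theta\le2$. In particular, the ODE model has it if and only if there is at most
one latent stage.
\end{cor}

For example, the classical SEIR model with incidence $\beta SIe^{-cI}$ or
$\beta SI/(1+cI^p)$ has a globally stable endemic equilibrium whenever $R_0>1$,
for all $c>0$ and $p\ge1$.

\begin{cor}\label{cor:common}
Let all orders be equal to $\alpha$. System \eqref{model} has the threshold
property if $n\alpha\le1$, and does not have it if $(n+1)\alpha>2$. For
$\alpha>2/3$, it has the property if and only if $n\le1$.
\end{cor}

\begin{remark}
Take $n=2$ and $\mu=1$, so that the right side of \eqref{model} does not depend
on $\alpha$. For a steep Hill function, $E^*$ is unstable when $\alpha=1$. The
same vector field has a globally stable endemic equilibrium for every
$\alpha\le1/2$. Hence this global result cannot be obtained from a Lyapunov
function of the ODE.
\end{remark}

The proofs use the model only through \eqref{volt}. They therefore apply to the
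Kermack--McKendrick system with demography,
\begin{equation}\label{KM}
S'=\Lambda-\mu S-F,\qquad I=K*F+h_1,\qquad F=f(S,I)I .
\end{equation}
Here $S(0)\ge0$, and $h_1\ge0$ is continuous, is not identically zero and tends
to zero.

\begin{thm}\label{thm:KM}
Let $K=K_1*K_2$. Assume that $K_1$ is nonzero and integrable, with
$e^{\mu t}K_1(t)$ completely monotone. Assume that $K_2$ is a nonzero finite
measure, the sum of a completely monotone density and a non-negative multiple of
$\delta_0$. If $R_0\le1$, every solution of \eqref{KM} tends to $(S_f,0)$. If
$R_0>1$ and $(H_4^*)$ holds, every solution tends to $(S^*,I^*)$.
\end{thm}

\begin{proof}
The kernel $K$ is positive and integrable, and $I(t)>0$ for all large $t$. So the
arguments of Theorems~\ref{thm:wp}, \ref{thm:pers} and~\ref{thm:dfe} apply. By
Bernstein's theorem and (B3), the normalized factors $k_1$ and $k_2$ satisfy the
conclusion of Lemma~\ref{lem:split}, with type (III). In the closed first
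quadrant, (B3) shows that $\hat k_1$ and $\hat k_2$ have argument in
$(-\pi/2,0]$. Hence $\arg\hat k\in(-\pi,0]$, which is the property of the orders
used in Theorem~\ref{thm:loc}. The proof of Theorem~\ref{thm:main} now applies
without change.
\end{proof}

We give two examples. First, let $K(t)$ be proportional to
$t^{\Theta-1}e^{-\lambda t}$ with $\lambda\ge\mu$, which is a gamma-distributed
generation time. If $\Theta\le2$, Theorem~\ref{thm:KM} applies with two gamma
factors of shape $\Theta/2$. If $\Theta>2$, the proof of Theorem~\ref{thm:unst}
gives an unstable endemic equilibrium for a steep Hill function. The critical
shape is thus two.

Second, consider the SICA model with ordinary derivatives and $n=0$, and let all
infected classes transmit. The incidence is $f(S,J)J$, where
$J=I+\eta_CC+\eta_AA$ is the weighted prevalence of \cite{SilvaTorres} and
$\eta_C,\eta_A\ge0$. The pair $(S,J)$ solves \eqref{KM} with
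\[
\hat K(s)=\frac1{\Phi(s+\mu)}
\Big(1+\frac{\eta_C\,\phi}{s+\mu+\omega}+\frac{\eta_A\,\rho}{s+\mu+\sigma+d}\Big).
\]
By (B1) and (B3), the two factors are the transforms of admissible kernels $K_1$
and $K_2$. So, for every $f$ of the form \eqref{product}, solutions with
$I(0)>0$ tend to the disease-free equilibrium if $R_0\le1$, and to the endemic
equilibrium if $R_0>1$.

\section{Conclusion}\label{sec:6}

We studied a staged SICA model in which the incidence may decrease arbitrarily
fast with prevalence. Under $(H_1)$--$(H_3)$, the endemic equilibrium is locally
stable for every incidence exactly when the total order $\Theta$ is at most two.
If the susceptible equation has order one and $(H_4^*)$ holds, the same bound
gives global stability. In this setting the larger stability region of fractional
equations is a global phenomenon, and its boundary is known exactly.

Two questions are not settled here. For a common order with
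$1/n<\alpha\le2/(n+1)$, which requires $n\ge2$ and $\alpha\le2/3$, we have proved
only local stability. We also do not know whether Corollary~\ref{cor:sharp}
remains true for incidences that satisfy $(H_1)$--$(H_3)$ but not $(H_4^*)$.

\end{document}
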